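# Recursive Estimation of Finite Hidden Markov Models: A Short Proof of Local Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Gerencsér, Molnár-Sáska and Orlovits [7] derived the local convergence of the recursive maximum-likelihood estimator for Hidden Markov Models from the stochastic approximation theory of [4]. This note gives a short proof that quotes no result on stochastic approximation or filter stability. The model has finitely many states and read-outs, strictly positive probabilities that are $C^1$ in the parameter, and positive definite Fisher information. The gains are positive, square summable and not summable. If the estimator starts near the true parameter, the probability that it fails to converge to it is at most a constant times the sum of the squared gains.

## I. INTRODUCTION

Likelihood estimation of Hidden Markov Models (HMMs) goes back to Baum and Petrie [3]. Its on-line version updates the parameter, the filter and the derivative of the filter after each observation, see LeGland and Mevel [10] and Krishnamurthy and Yin [9]. The ergodic properties of the filter and its derivative were studied in [1] and [11].

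The main theorem of [7], Theorem 6.3, says that for a finite, positive, locally identifiable model this algorithm converges locally with probability arbitrarily close to one. Its proof starts from a filter stability theorem, extends it to the derivative, and verifies the conditions of Benveniste, Métivier and Priouret [4]. It then applies their convergence theorem, which rests on a Poisson equation, the regularity of its solution in the parameter, and martingale estimates.

Tadić [15] later dispensed with identifiability for analytic models, using the Łojasiewicz inequality to prove convergence to a stationary point on the event that the estimates stay in a compact set. Massé and Ollivier [13] developed a general local theory for on-line learning of $C^2$ dynamical systems, with stability and ergodicity of gradients and Hessians as hypotheses.

The aim here is a direct proof of the theorem of [7], with a sign in its identifiability condition corrected (Remark 5.1). There are two ingredients. In logarithmic coordinates, the filter and its derivative together contract in a single step. On suitable blocks of time, a variance bound then shows that the algorithm is an Euler scheme with vanishing errors. No invariant measure, coupling, Poisson equation or martingale inequality is needed.

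Several of the devices are borrowed. The norm on log-probabilities is Hilbert's projective metric, see [5] and, for filters, [2]. The derivative recursion through a stochastic matrix is the backward-kernel recursion, see [6]. Its contraction is an instance of the fibre contraction argument [8]. Freezing the parameter on blocks is classical [12] and is also used in [13]. Blocks of diminishing total gain are the method of Qian, Xie, Liu and Zhang [14], who treat specific gain sequences and a noise chain that does not depend on the parameter. Here the blocks are chosen from the tails of the series of squared gains, as in the Abel–Dini theorem. One telescoping sum then gives both confinement and convergence.

## II. HIDDEN MARKOV MODELS

Let the state space be $\mathcal X=\{1,\dots,N\}$ and let the read-out space $\mathcal Y$ be finite. Put $\mathcal F_n=\sigma(X_0,\dots,X_n,Y_0,\dots,Y_{n-1})$.

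*Definition 2.1:* We call $(X_n,Y_n)$ a Hidden Markov process with transition matrix $Q^*$ and read-out probabilities $b^{*i}(y)$ if
$$P(Y_n=y,\ X_{n+1}=j\mid\mathcal F_n)=b^{*X_n}(y)\,Q^*_{X_nj}.\tag{1}$$
The law of $X_0$ is arbitrary.

Consider stochastic matrices $Q(\theta)$ and read-out probabilities $b^i(y,\theta)$ indexed by an open set $D\subset\mathbb R^d$. The true values are attained at $\theta^*\in D$.

*Condition 2.1:* All $Q_{ij}(\theta)$ and $b^i(y,\theta)$ are strictly positive and continuously differentiable on $D$.

Write $b=(b^i(y,\theta))_i$ and $B=\operatorname{diag}(b)$. For a nonzero vector $p\ge0$ set
$$\Phi(\theta,y,p)=\frac{Q^TBp}{b^Tp},\qquad \ell(\theta,y,p)=\log b^Tp .$$
Let $P_\theta$ be the law of the model with parameter $\theta$ and initial law $p_0$. By Bayes' rule, its predictive filter obeys the Baum equation $p_{n+1}=\Phi(\theta,Y_n,p_n)$, and
$$\ell(\theta,Y_n,p_n)=\log P_\theta(Y_n\mid Y_0,\dots,Y_{n-1}).$$

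## III. ON-LINE ESTIMATION

The algorithm starts from $\theta_0\in D$, a probability vector $p_0$ and an $N\times d$ matrix $W_0$. It is given by
$$\theta_{n+1}=\theta_n+\gamma_nH_n,\tag{2}$$
$$H_n=(\ell_\theta+\ell_pW_n)^T,\qquad p_{n+1}=\Phi,\qquad W_{n+1}=\Phi_\theta+\Phi_pW_n.\tag{3}$$
The subscripts $\theta$ and $p$ denote derivatives, and all functions are evaluated at $(\theta_n,Y_n,p_n)$. These are equations (10)–(12) of [7]. Throughout, the gains are non-random and
$$\gamma_n>0,\qquad \sum_n\gamma_n=\infty,\qquad \Gamma_n:=\sum_{k\ge n}\gamma_k^2<\infty.\tag{4}$$

Running (3) with $\theta_n\equiv\theta$, define the mean score
$$h(\theta)=\lim_{n\to\infty}EH_n.\tag{5}$$
Section V shows that this limit exists and does not depend on the initial data.

## IV. CONTRACTIVE NONLINEAR SYSTEMS

We first treat a general recursion driven by the observations (1), assuming $Q^*>0$. The two proofs for this section are in the Appendix. The letter $C$ denotes constants that may change from line to line and never depend on the gains or the initial data.

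Let $\Theta\subset\mathbb R^d$ be compact, and let $Z$ be a compact subset of a normed space. Let $F:\Theta\times\mathcal Y\times Z\to Z$ and $G:\Theta\times\mathcal Y\times Z\to\mathbb R^d$ be continuous. As long as $\theta_n\in\Theta$, define
$$\theta_{n+1}=\theta_n+\gamma_nG(\theta_n,Y_n,z_n),\qquad z_{n+1}=F(\theta_n,Y_n,z_n).\tag{6}$$

*Condition 4.1:* Uniformly in $(\theta,y)$, the map $G$ is Lipschitz in $z$, and $F$ is Lipschitz in $z$ with a constant $\lambda\in(0,1)$.

*Lemma 4.1:* Assume Condition 4.1. There is a continuous $h:\Theta\to\mathbb R^d$ with the following property. For any $\theta\in\Theta$, $z_0\in Z$ and $X_0=x$, put
$$z_{n+1}=F(\theta,Y_n,z_n),\qquad \xi_n=G(\theta,Y_n,z_n)-h(\theta).$$
Then $E\xi_n\to0$, and for every finite sequence of real numbers $a_n$,
$$E\Big|\sum_na_n\xi_n\Big|^2\le C\sum_na_n^2,\tag{7}$$
where $C$ does not depend on $\theta$, $z_0$, $x$ or $(a_n)$.

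*Condition 4.2:* The compact set $\Theta$ equals $\{\theta\in D_0:U(\theta)\le\beta\}$, where $\beta>0$, $D_0$ is an open set containing $\theta^*$, and $U\in C^1(D_0)$. Moreover $U(\theta^*)=0$, while $U>0$ and $U'h<0$ on $\Theta\setminus\{\theta^*\}$.

Write $\Theta_\alpha=\{\theta\in\Theta:U(\theta)\le\alpha\}$. For $\alpha<\beta$ this is a compact subset of the interior of $\Theta$.

*Theorem 4.1:* Assume Conditions 4.1 and 4.2, and let $0<\alpha<\beta$. There is a constant $K$ such that, for all $\theta_0\in\Theta_\alpha$, $z_0\in Z$, laws of $X_0$ and gains (4), the recursion (6) satisfies
$$P(\theta_n\in\Theta\text{ for all }n,\ \theta_n\to\theta^*)\ge1-K\Gamma_0 .$$

## V. VERIFICATION OF THE CONDITIONS FOR HMMs

For $v\in\mathbb R^N$ let $\|v\|=\max_iv_i-\min_iv_i$. This is a norm on $\mathcal E=\mathbb R^N/\mathbb R\mathbf 1$, the space of vectors modulo constants. On $\mathcal E^d$ we use the largest norm of a column. If $R$ is a stochastic matrix with all entries at least $a/N$, then
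$$\|Rv\|\le(1-a)\|v\|.\tag{8}$$
This classical inequality holds because $R-(a/N)\mathbf 1\mathbf 1^T$ is nonnegative with row sums $1-a$.

*Lemma 5.1:* Assume Condition 2.1 and let $\Theta\subset D$ be compact. There are $Z,F,G$ satisfying Condition 4.1 and a change of variables $z_n=z(p_n,W_n)$ with the following property. For each $(p_0,W_0)$ there is a non-random $m$ such that, for all sequences $\theta_n\in\Theta$ and $Y_n\in\mathcal Y$, the solution of (3) satisfies
$$z_n\in Z,\quad z_{n+1}=F(\theta_n,Y_n,z_n),\quad H_n=G(\theta_n,Y_n,z_n)\qquad(n\ge m),$$
$$\sum_{n<m}|H_n|\le C(1+|W_0|).\tag{9}$$

*Proof:* Let $\delta\in(0,1)$ be a lower bound for the entries of $Q$ and $b$ on $\Theta$. The entries of $\Phi$ lie in $[\delta,1]$ and sum identically to one. Hence for $n\ge1$ the entries of $p_n$ lie in $[\delta,1]$, and $\mathbf 1^TW_n=0$. For such a pair $(p,W)$ define $z=(u,V)$ by
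$$u=(\log p_i)_i\in\mathcal E,\qquad V=(W_{ik}/p_i)_{i,k}\in\mathcal E^d .$$
Then $u$ lies in the ball $S=\{\|u\|\le\log(1/\delta)\}$. The inverse map is
$$p=p(u):=\frac{(e^{u_i})_i}{\sum_ke^{u_k}},\qquad W=(\operatorname{diag}(p)-pp^T)V=p'(u)V .$$

Modulo constants, $\log\Phi(\theta,y,p(u))$ is the vector with entries
$$\varphi_j(\theta,y,u)=\log\sum_ie^{u_i}b^iQ_{ij}.$$
Put $L(\theta,y,u)=\ell(\theta,y,p(u))$. By the chain rule, (3) becomes $z_{n+1}=F$ and $H_n=G$, where
$$F=(\varphi,\ \varphi_\theta+RV),\qquad G=(L_\theta+L_uV)^T,\qquad R_{ji}=\frac{\partial\varphi_j}{\partial u_i}=\frac{p_ib^iQ_{ij}}{\sum_kp_kb^kQ_{kj}} .$$

For $u\in S$ we have $p_i\ge\delta/N$, so $R$ is a stochastic matrix with entries at least $\delta^3/N$. By (8) it contracts by the factor $\rho=1-\delta^3$. Since $R$ is the Jacobian of $\varphi$ and $S$ is convex, $\varphi:S\to S$ contracts by the same factor.

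Let $\lambda=(1+\rho)/2$. Choose $M\ge1$ with $\|\varphi_\theta\|\le(\lambda-\rho)M$ on $\Theta\times\mathcal Y\times S$. Then
$$\|\varphi_\theta+RV\|\le\lambda\max\{\|V\|,M\},\tag{10}$$
so $F$ preserves $Z=S\times\{\|V\|\le M\}$.

The maps $F,G$ and their $z$-derivatives are continuous in $(\theta,z)$. Hence $F$ and $G$ are uniformly Lipschitz in $z$ on the compact convex set $Z$. In particular there is $A>0$ such that, if two points of $Z$ differ by $(\Delta u,\Delta V)$, their images under $F$ differ by $(\Delta u^+,\Delta V^+)$ with
$$\|\Delta u^+\|\le\rho\|\Delta u\|,\qquad\|\Delta V^+\|\le\rho\|\Delta V\|+A\|\Delta u\|.$$
Thus $F$ is a $\lambda$-contraction in the norm $\|z\|=A\|u\|+(\lambda-\rho)\|V\|$, which proves Condition 4.1.

Finally, $b^Tp_0\ge\delta$ gives $|H_0|+\|V_1\|\le w:=C(1+|W_0|)$. By (10), $\|V_n\|\le\max\{\lambda^{n-1}w,M\}$. Let $m$ be the least $n\ge1$ with $\lambda^{n-1}w\le M$. Then $z_n\in Z$ for $n\ge m$. For $1\le n<m$ we have $|H_n|\le C(1+\|V_n\|)\le2C\lambda^{n-1}w$, and (9) follows. ∎

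Applying Lemma 4.1 from time $m$ shows that the limit (5) exists for all initial data and equals the function $h$ of that lemma. To evaluate it at $\theta^*$, let $p_0$ be the law of $X_0$ and let $W_0=0$. Then $H_n$ is the gradient of $\log P_\theta(Y_n\mid Y_0,\dots,Y_{n-1})$ at $\theta^*$, so
$$E(H_n\mid Y_0,\dots,Y_{n-1})=\sum_y\nabla_\theta P_\theta(y\mid Y_0,\dots,Y_{n-1})\Big|_{\theta=\theta^*}=0 .$$
Hence $h(\theta^*)=0$.

*Condition 5.1 (Identifiability):* The function $h$ is differentiable at $\theta^*$, and the Fisher information $-h'(\theta^*)$ is positive definite.

***Theorem 5.1:*** Consider an HMM with finite state and read-out spaces satisfying Conditions 2.1 and 5.1. Let $\Theta$ be a closed ball about $\theta^*$ of sufficiently small radius $r$, and let $0<s<r$. There is a constant $K$ such that the algorithm (2), (3) satisfies
$$P(\theta_n\in\Theta\text{ for all }n,\ \theta_n\to\theta^*)\ \ge\ 1-K(1+|W_0|)^2\sum_n\gamma_n^2\tag{11}$$
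for all $|\theta_0-\theta^*|\le s$, all $p_0$ and $W_0$, and all gains (4).

More generally, without Condition 5.1, such a constant exists for any compact $\Theta\subset D$ satisfying Condition 4.2 and any $0<\alpha<\beta$, with $\theta_0$ ranging over $\Theta_\alpha$.

*Proof:* Condition 5.1 and $h(\theta^*)=0$ give $(\theta-\theta^*)^Th(\theta)<0$ for all $\theta\ne\theta^*$ near $\theta^*$. So the first claim is the case $U=|\theta-\theta^*|^2$, $\alpha=s^2$, $\beta=r^2$ of the second.

Fix $\alpha'\in(\alpha,\beta)$, and choose $\kappa>0$ so that every point within distance $\kappa$ of $\Theta_\alpha$ lies in $\Theta_{\alpha'}$. With $C$ from (9), we may assume $C(1+|W_0|)\sqrt{\Gamma_0}\le\kappa$, since otherwise (11) is trivial for $K\ge C^2/\kappa^2$. As $\gamma_n\le\sqrt{\Gamma_0}$, induction and (9) give $|\theta_n-\theta_0|\le\kappa$ for $n\le m$. Thus $\theta_m\in\Theta_{\alpha'}$ and $z_m\in Z$. Now apply Theorem 4.1 from time $m$, conditionally on $\mathcal F_m$. ∎

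*Remark 5.1:* Condition 6.1 of [7] is printed as $h'(\theta^*)>0$, and this sign has to be reversed. By Jensen's inequality the expected log-likelihood of $n$ observations is maximal at $\theta^*$. Dividing by $n$ and using bounded convergence gives $\int_0^1e^Th(\theta^*+te)\,dt\le0$ for all small $e$. So $h'(\theta^*)$ is never positive definite.

*Remark 5.2:* Theorem 5.1 contains Theorem 6.3 of [7], whose quantitative meaning is given by Theorem 4.1 of that paper. There the model is twice differentiable, the gain is $1/n$, and the algorithm starts in a small domain at a late time $k$. The failure probability is bounded by a polynomial in the size of the initial state times $\sum_{n>k}n^{-1-\nu}$, for any $0<\nu<1$. Inequality (11) gives this with $\nu=1$.

The algorithm in [7] is also stopped if it leaves the domain or if an increment exceeds a fixed threshold. On the event in (11) it never leaves $\Theta$. Its increments are then at most $C(1+|W_0|)\sqrt{\Gamma_0}$, which is less than $C/\sqrt K$ whenever (11) is nontrivial. For $K$ large, therefore, neither stop occurs.

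*Remark 5.3:* The intermediate results of [7], which verify the conditions of [4], are bypassed and not reproved.

## VI. APPENDIX

*Proof of Lemma 4.1:* Working with one coordinate of $G$ at a time, we may take $G$ scalar. Fix $\theta$ and put
$$g_n(x,z)=E\big(G(\theta,Y_n,z_n)\mid X_0=x,\ z_0=z\big).$$
Fix also $z^\circ\in Z$. Condition 4.1 gives $|g_n(x,z)-g_n(x,z^\circ)|\le C\lambda^n$. Conditioning on the first step,
$$g_{n+1}(x,z)=\sum_{y,j}b^{*x}(y)\,Q^*_{xj}\,g_n\big(j,F(\theta,y,z)\big)=\sum_jQ^*_{xj}\,g_n(j,z^\circ)+O(\lambda^n).$$

The first equality shows that the intervals $[\min g_n,\max g_n]$ are nested. The second, together with (8), shows that their lengths satisfy
$$\omega_{n+1}\le(1-a)\omega_n+C\lambda^n,\qquad a=N\min_{i,j}Q^*_{ij}>0 .$$
So $\omega_n$ decays geometrically, uniformly in $\theta$, and the intervals shrink to a point $h(\theta)$ with $|g_n-h(\theta)|\le\omega_n$. Each $g_n(x,z)$ is a finite sum of continuous functions of $\theta$, so $h$ is continuous.

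The $\xi_n$ are uniformly bounded. For $k<n$, both $\xi_k$ and $z_{k+1}$ are $\mathcal F_{k+1}$-measurable, and
$$E(\xi_n\mid\mathcal F_{k+1})=g_{n-k-1}(X_{k+1},z_{k+1})-h(\theta).$$
Hence $|E\xi_k\xi_n|\le C\omega_{n-k-1}$. Expanding the square and using $2|a_ka_n|\le a_k^2+a_n^2$ gives (7). ∎

*Proof of Theorem 4.1:* Let $\bar\theta_n=\theta_n$ before the first exit from $\Theta$, and let $\bar\theta_n$ keep its last value from then on. Using $\bar\theta_n$ as the first argument of $F$ and $G$ defines (6) for all $n$. With $J=\max|G|$ we have
$$|\bar\theta_{n+1}-\bar\theta_n|\le|\theta_{n+1}-\theta_n|\le J\gamma_n .$$
Let $\mu(t)$ be the largest change in $F$, $G$ or $U'$ between two parameters in $\Theta$ at distance at most $Jt$, the other arguments being fixed. By uniform continuity, $\mu(t)\to0$ as $t\to0$.

A small number $T\in(0,1)$ will be fixed in Step 4, independently of the gains and the initial data. The constants $C$ do not depend on it. We may assume $\Gamma_0\le T^2$, since otherwise the claim is trivial for $K\ge T^{-2}$.

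*Step 1: Blocks.* Put $n_0=0$, and let $n_{j+1}$ be the least integer such that
$$t_j:=\sum_{n_j\le n<n_{j+1}}\gamma_n\ \ge\ \tau_j:=T\,(\Gamma_{n_j}/\Gamma_0)^{1/4}.$$
For $n\ge n_j$ we have $\gamma_n\le\Gamma_{n_j}^{1/2}\le(\Gamma_{n_j}\Gamma_0)^{1/4}\le\tau_j$. Therefore
$$\tau_j\le t_j\le2\tau_j\le2T,\qquad t_j\to0,\qquad\sum_jt_j=\infty .$$

*Step 2: Freezing the parameter.* On block $j$ put $\vartheta_j=\bar\theta_{n_j}$, and define $\tilde z_{n_j}=z_{n_j}$ and $\tilde z_{n+1}=F(\vartheta_j,Y_n,\tilde z_n)$. Within the block $|\bar\theta_n-\vartheta_j|\le Jt_j$, so
$$\|z_{n+1}-\tilde z_{n+1}\|\le\lambda\|z_n-\tilde z_n\|+\mu(t_j).$$
Thus $\|z_n-\tilde z_n\|\le\mu(t_j)/(1-\lambda)$. Summing (6) over the block gives
$$\theta_{n_{j+1}}-\theta_{n_j}=t_j\big(h(\vartheta_j)+\eta_j+O(\mu(t_j))\big),\tag{12}$$
where
$$\eta_j=\frac1{t_j}\sum_{n_j\le n<n_{j+1}}\gamma_n\big(G(\vartheta_j,Y_n,\tilde z_n)-h(\vartheta_j)\big).$$

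*Step 3: The noise.* The times $n_j$ are non-random, and $\vartheta_j$ and $z_{n_j}$ are $\mathcal F_{n_j}$-measurable. Applying (7) conditionally on $\mathcal F_{n_j}$,
$$E|\eta_j|^2\le\frac{C\sqrt{\Gamma_0}}{T^2}\cdot\frac{\Gamma_{n_j}-\Gamma_{n_{j+1}}}{\sqrt{\Gamma_{n_j}}}\le\frac{2C\sqrt{\Gamma_0}}{T^2}\Big(\sqrt{\Gamma_{n_j}}-\sqrt{\Gamma_{n_{j+1}}}\Big).$$
The right side telescopes, so $E\sum_j|\eta_j|^2\le2C\Gamma_0/T^2$. By Markov's inequality the event
$$\Omega_0=\Big\{\sum_j|\eta_j|^2\le T^2\Big\}$$
has probability at least $1-2C\Gamma_0/T^4$. On $\Omega_0$ we have $|\eta_j|\le T$ for all $j$, and $\eta_j\to0$.

*Step 4: Descent on $\Omega_0$.* Take $T$ so small that all points within distance $2JT$ of $\Theta_\alpha$ lie in $\Theta$. Suppose that no exit has occurred up to time $n_j$ and that $U_j:=U(\theta_{n_j})\le\alpha$. Then no exit occurs up to time $n_{j+1}$. The mean value theorem and (12) give
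$$U_{j+1}\le U_j+Ct_j,\qquad U_{j+1}\le U_j+t_j\big((U'h)(\theta_{n_j})+\varepsilon_j\big),$$
where $\varepsilon_j=C(|\eta_j|+\mu(t_j))$.

For $0<a\le\alpha$, compactness gives $c(a)>0$ with $U'h\le-2c(a)$ on $\{\theta\in\Theta:U\ge a/2\}$. Use the first inequality when $U_j<a/2$ and the second otherwise. This yields
$$U_{j+1}\le\max\{a,\ U_j-c(a)t_j\}\qquad\text{if } Ct_j\le a/2\text{ and }\varepsilon_j\le c(a).\tag{13}$$

Since $t_j\le2T$ and $\varepsilon_j\le C(T+\mu(2T))$, we can fix $T$ so small that the two conditions in (13) hold with $a=\alpha$ for every $j$. By induction, $U_j\le\alpha$ for all $j$, and $\theta_n$ never leaves $\Theta$.

Since $t_j\to0$ and $\varepsilon_j\to0$, inequality (13) also applies to each $a\in(0,\alpha]$ for all large $j$. As $\sum_jt_j=\infty$, it forces $U_j\le a$ eventually. Hence $U_j\to0$, and $\theta_{n_j}\to\theta^*$ by compactness. Within block $j$ we have $|\theta_n-\theta_{n_j}|\le Jt_j\to0$, so $\theta_n\to\theta^*$ on $\Omega_0$. ∎

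## VII. CONCLUSION

For finite HMMs with a positive $C^1$ parametrization and positive definite Fisher information, local convergence of the recursive maximum-likelihood estimator follows from a one-step contraction and a variance bound. The argument needs no monotonicity of the gains, and it bounds the failure probability linearly in the sum of their squares.

## REFERENCES

[1] A. Arapostathis and S. I. Marcus. Analysis of an identification algorithm arising in the adaptive estimation of Markov chains. *Math. Control Signals Systems*, 3:1–29, 1990.

[2] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33:697–725, 1997.

[3] L. E. Baum and T. Petrie. Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, 37, 1966.

[4] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

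[5] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[6] P. Del Moral, A. Doucet and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. arXiv:1106.2525, 2011.

[7] L. Gerencsér, G. Molnár-Sáska and Zs. Orlovits. Recursive estimation of Hidden Markov Models. *Proc. 44th IEEE Conference on Decision and Control*, 2005.

[8] M. W. Hirsch and C. C. Pugh. Stable manifolds and hyperbolic sets. *Proc. Sympos. Pure Math.*, 14, 1970.

[9] V. Krishnamurthy and G. Yin. Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime. *IEEE Trans. Inform. Theory*, 48:458–476, 2002.

[10] F. LeGland and L. Mevel. Recursive estimation in hidden Markov models. *Proc. 36th IEEE Conference on Decision and Control*, 1997.

[11] F. LeGland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems*, 13:63–93, 2000.

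[12] L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Trans. Automat. Control*, 22:551–575, 1977.

[13] P.-Y. Massé and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.

[14] X. Qian, Z. Xie, X. Liu and S. Zhang. Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.*, 27, 2026. arXiv:2411.13711.

[15] V. B. Tadić. Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models. *IEEE Trans. Inform. Theory*, 56(12), 2010. arXiv:0904.4264.
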